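# The fragility of democratic consensus under moving faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear consensus protocol is democratic when the largest weight of an agent in the final value vanishes as the network grows. For time-reversible protocols of bounded degree, Fagnani and Delvenne showed, under mild assumptions, that perturbing a fixed finite set of agents cannot destroy this property.

We show that a single perturbed link can destroy it if the link is allowed to move. Consider the lazy simple random walk on a ring of $n$ agents, with at most one message lost in the whole network during any $T$ consecutive rounds. A suitable pattern of losses gives a prescribed agent weight at least $e^{-AT}$, for every $n$. If $n\ge e^{AT}$, another pattern delays agreement for $\exp(n^c)$ rounds. Here $A$ and $c$ are absolute constants.

The dependence on $T$ is optimal up to the constant in the exponent. For the lazy simple random walk on any connected graph of bounded degree, all weights remain $O(1/n+e^{-cT})$. On any connected graph, $T\ge A\log n$ keeps every weight within a constant factor of its nominal value. On tori of dimension at least two, a sufficiently large constant $T$ has the same effect.

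## 1 Introduction

### 1.1 Consensus

In a linear consensus protocol, $n$ agents repeatedly replace their opinions by weighted averages of the opinions they hear. One round has the form $x(t+1)=P(t)x(t)$, with $P(t)$ stochastic. When agreement is reached, the common value is $\sum_i\tilde\pi_ix_i(0)$ for a probability vector $\tilde\pi$, the vector of consensus weights. If every round uses the same matrix $P$, this is the invariant probability $\pi$ of $P$.

### 1.2 Democracy

Following Fagnani and Delvenne [8], we call a sequence of protocols on growing networks *democratic* if the largest consensus weight tends to zero. This is the condition under which independent errors of equal variance in the initial opinions are averaged out [11]. A stronger requirement, proposed at the end of [8], is that all weights be of order $1/n$.

### 1.3 Moving faults and main result

The main theorem of [8] concerns time-reversible matrices of bounded degree with finitely many conductance values. Under irreducibility and stabilization assumptions, it shows that democracy survives a change in finitely many fixed rows. One motivation given there is the loss of messages in one direction of a link. Such losses need not stay on the same link, so it is natural to ask whether democracy survives a perturbation that is local *in each round*.

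We prove that it need not, however weak and rare the faults are, as long as their rate does not vanish. Suppose that faults have relative size at most $\varepsilon$ and are at least $T$ rounds apart. Put $\lambda=\varepsilon/T$. A lost message corresponds to $\varepsilon=1$. Over lazy simple random walks on connected graphs of bounded degree, the largest weight that such faults can produce has order

$$\max\{1/n,\ e^{-\Theta(1/\lambda)}\}. \tag{1}$$

The ring attains (1). So democracy holds on all these networks exactly when $\lambda\to0$, and the threshold for its strong form is $\lambda\asymp1/\log n$. The same threshold separates polynomial from stretched exponential worst-case consensus time.

The mechanism is as follows. A fault moves an opinion by an amount proportional to the local disagreement. It also increases the disagreement on one side of itself and decreases it on the other. A fault that travels along a suitable rough trajectory meets, on average, more disagreement than was initially there. On the line, each dyadic time scale contributes about the same gain, and turns an effective rate $a$ into roughly $a+ca^2$. After $O(1/\lambda)$ scales the effective rate has order one.

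### 1.4 Applications and context

For a perturbation that does not move, Como and Fagnani [7] bound the change in the invariant probability in terms of mixing times, entrance times and exit probabilities. Random losses are studied in [9] and, within a general class of randomized protocols, in [10]. Faults that an adversary can relocate in every round go back to Santoro and Widmayer [21], and [6] treats averaging algorithms in that setting. An adversary who breaks links in both directions, which preserves the average, is considered in [16].

The closest work is that of Saloff-Coste and Zúñiga. In [20] they ask when time-dependent perturbations leave the law of a Markov chain comparable to its nominal equilibrium, and they give an example where this fails. That example, like those in [1, 12], alters transition probabilities throughout the state space. Exponential consensus times are known when the graph itself changes [18]. For a *single* perturbed edge moving around a circle at constant speed, [19] proves in two cases that the chain still forgets its starting point in $O(n^2)$ steps. Our examples alter at most one link at a time, and Theorem 4 gives a matching positive result for arbitrary motion.

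Several ideas come from elsewhere. That a moving potential drags a diffusing particle is known as stochastic Stokes drift [14]. Curves of Hölder exponent $1/2$ are known to be critical for the heat equation [15]. Improving an effective coefficient one scale at a time resembles the iterated homogenization of [2]. The upper bound uses a square function estimate in the tradition of [22, 13], which we derive from inequalities of Bonami [3] and Carleman [5]. The complex form of Bonami's inequality is studied in [23]. The logarithmic estimate of Section 6 follows an idea of Moser [4].

### 1.5 Outline of the paper

Section 2 gives the model and the results. Section 3 amplifies a weak fault on the line, and Section 4 uses the amplified fault to concentrate the weights. Section 5 proves the upper bound for lazy time-reversible matrices. Section 6 treats networks of higher dimension.

## 2 Setting, examples, and main results

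### 2.1 Time-reversible matrices and graphs

Let $V$ be the vertex set of a connected undirected graph, with $|V|=n\ge3$. Let $C$ be a symmetric nonnegative matrix whose off-diagonal entries are positive exactly on the edges. Put

$$C_i=\sum_jC_{ij},\qquad P_{ij}=\frac{C_{ij}}{C_i},\qquad \mathrm{vol}=\sum_iC_i,\qquad \pi_i=\frac{C_i}{\mathrm{vol}}.$$

We assume throughout that

$$P_{ii}\ge\tfrac12\ \text{ for all } i,\qquad 1\le C_{ij}\le B\ \text{ for all neighbors } i\ne j. \tag{2}$$

In particular $C_i\ge2$. The *lazy simple random walk* has $B=1$ and $C_i=2d_i$, where $d_i$ is the degree of $i$.

The letters $A$ and $c$ denote large and small positive absolute constants, which may change from line to line. Constants with a numerical subscript are fixed.

### 2.2 Fault schedules and formulation of the problem

Fix $\varepsilon\in(0,1]$ and an integer $T\ge1$, and put $\lambda=\varepsilon/T$. A *fault* is a stochastic matrix $\tilde P$ that vanishes wherever $P$ does and satisfies

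$$\sum_{i\ne j:\,P_{ij}>0}\frac{|\tilde P_{ij}-P_{ij}|}{P_{ij}}\le\varepsilon. \tag{3}$$

It is *elementary* if the only change is that one agent transfers to itself a fraction $\varepsilon$ of the weight it gives to one neighbor. For $\varepsilon=1$, the agent misses one message and uses its own opinion instead.

**Definition 1.** A *schedule* is a sequence $(P(t))_{t\ge0}$ that equals $P$ except in finitely many rounds. Those rounds are at least $T$ apart, and in each of them $P(t)$ is a fault. The schedule is *elementary* if all its faults are.

Write $\Pi(t)=P(t-1)\cdots P(0)$. Since the faults eventually stop, agreement is reached. The weights are $\tilde\pi^*=\pi^*\Pi(t)$ for any $t$ after the last fault, where $*$ denotes transposition. A schedule is fixed in advance and does not depend on the opinions.

### 2.3 Examples

**Example 1.** Take the lazy simple random walk on the ring, and repeat the same elementary fault forever. The balance equations are unchanged away from the two ends of the faulty link. The invariant probability is therefore affine along the long arc joining them, and all weights are at most $2/n$. Each matrix used in Theorem 2 below is thus harmless on its own.

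**Example 2.** Suppose that both ends of a link always miss each other's message in the same round. Every resulting matrix preserves $\pi$, so the weights do not change, wherever the failures occur.

### 2.4 Main results

**Theorem 2.** *Let $P$ be the lazy simple random walk on the ring of $n$ agents. The following hold for all $\varepsilon$ and $T$.*

*(a) For every $\delta\in(0,1/2]$, some elementary schedule gives total weight at least $1-\delta$ to an arc of at most $\delta^{-A}e^{A/\lambda}$ agents. Any prescribed agent can be given weight at least $e^{-A/\lambda}$.*

*(b) If $n\ge e^{A/\lambda}$, there are an elementary schedule and $x(0)\in\{0,1\}^V$ such that $\max_ix_i(t)-\min_ix_i(t)\ge1/2$ for all $t\le\exp(n^c)$.*

A one-dimensional piece of polylogarithmic length already makes a network fragile.

**Theorem 3.** *Let $P$ be the lazy simple random walk on a connected graph with $n$ vertices. Suppose that the graph contains a path of at least $e^{A/\lambda}(\log n)^A$ vertices, all of degree two. Then some elementary schedule has $\max_i\tilde\pi_i\ge e^{-A/\lambda}$.*

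The converse needs no geometric assumption.

**Theorem 4.** *Let $P$ satisfy (2), and consider any schedule. If $t_0$ is an integer with $\max\{2,B\}\le t_0\le2^{1/(170\lambda)}$, then*

$$|\Pi(t)_{ji}-\pi_i|\le\frac23\pi_i+\frac{7C_i}{\sqrt{t_0}}\qquad\text{for all } i,j\in V,\ t\ge t_0. \tag{4}$$

*Consequently, for every $\lambda$,*

$$|\tilde\pi_i-\pi_i|\le\frac23\pi_i+10\sqrt B\,C_i\,2^{-1/(340\lambda)}. \tag{5}$$

**Corollary 5.** *Consider lazy simple random walks on connected graphs with $n$ vertices.*

*(a) For $d\ge2$, let $W$ be the supremum of $\max_i\tilde\pi_i$ over all such graphs of degree at most $d$ and all schedules. Then*

$$\max\{1/n,\,e^{-A/\lambda}\}\le W\le 2d/n+20d\,2^{-1/(340\lambda)}.$$

*(b) If $\lambda\le c/\log n$, then $\pi_i/4\le\tilde\pi_i\le2\pi_i$ for every graph and every schedule. Moreover, $\max_ix_i-\min_ix_i$ is multiplied by at most $3/4$ in every $An^4$ rounds.*

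For the last result, put $\mathcal E(f)=\sum_{\{i,j\}}C_{ij}(f_i-f_j)^2$. The effective resistances are at most $R$ if $(f_i-f_j)^2\le R\,\mathcal E(f)$ for all $f,i,j$. Tori of a fixed dimension at least three, and expanders of bounded degree, have this property with $R$ independent of $n$.

**Theorem 6.** *(a) For each $d\ge2$ there is $\lambda_d>0$ with the following property. For the lazy simple random walk on $(\mathbb Z/L\mathbb Z)^d$, $L\ge3$, every schedule with $\lambda\le\lambda_d$ satisfies $1/(3n)\le\tilde\pi_i\le5/(3n)$.*

*(b) Let $P$ satisfy (2), with $C_i\le\bar C$ and effective resistances at most $R$. Let $P(t)$ be stochastic matrices, eventually equal to $P$. Suppose that each differs from $P$ in at most $k$ rows and satisfies $P(t)\ge\beta P$ entrywise, where $0<\beta\le1$. Then $\max_i\tilde\pi_i\le A'n^{-c'}$, where $A',c'>0$ depend only on $k,\beta,\bar C,R$.*

## 3 Pumps on the line and their amplification

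In this section $P$ is the lazy simple random walk on $\mathbb Z$. Put $p_m(y)=P^m_{0y}$, $\nabla f(y)=f(y)-f(y-1)$ and $\iota(y)=y$. The elementary fault in which $w$ discounts its left neighbor is

$$F_wf=Pf+\frac\varepsilon4\nabla f(w)\,\mathbf 1_w .$$

**Definition 7.** A *pump* of duration $\tau$ is a sequence $Q_0,\dots,Q_{\tau-1}$, where $Q_t=F_{w_t}$ for $t$ in a set $\mathcal T$ and $Q_t=P$ otherwise. We require that $|w_t|\le\sqrt\tau$, and that the intervals $[t,t+T)$, $t\in\mathcal T$, be disjoint subsets of $[0,\tau)$. Its *kernel*, *displacement*, *output* and *rate* are

$$K=Q_{\tau-1}\cdots Q_0,\qquad\psi=K\iota-\iota,\qquad D=\sum_y\psi(y),\qquad a=D/\tau.$$

It has *multiplicity* $M$ if there are integer delays $o_1,\dots,o_M\ge0$ such that all the intervals $[t+o_i,t+o_i+T)$, for $t\in\mathcal T$ and $i\le M$, are disjoint subsets of $[0,\tau)$.

Since $P\iota=\iota$ and $P$ preserves sums, adding or removing fault-free rounds at either end does not change $D$. Delaying all faults by $o_i$ therefore gives a pump with the same duration and output.

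**Lemma 8.** *For every pump there is a nonnegative, finitely supported matrix $J$ such that $Kf=P^\tau f+J\nabla f$ for all $f$. Its row sums are $\psi$. If $\phi$ denotes its column sums, then*

$$\sum_y\phi(y)=\sum_y\psi(y)=D,\qquad \sum_y|y|\phi(y)\le2D\sqrt\tau,\qquad\sum_y|y|\psi(y)\le2D\sqrt\tau. \tag{6}$$

**Proof.** Telescoping $K-P^\tau$ in the two possible orders gives

$$\begin{aligned}(K-P^\tau)f&=\frac\varepsilon4\sum_{t\in\mathcal T}(P^t\nabla f)(w_t)\;Q_{\tau-1}\cdots Q_{t+1}\mathbf 1_{w_t}\\&=\frac\varepsilon4\sum_{t\in\mathcal T}(\nabla Q_{t-1}\cdots Q_0f)(w_t)\;P^{\tau-1-t}\mathbf 1_{w_t}.\end{aligned}$$

The first line defines $J\ge0$. It also shows that $\phi$ is a nonnegative combination of the functions $p_t(\cdot-w_t)$. Taking $f=\iota$ identifies the row sums with $\psi$.

Each $F_w$ preserves nondecreasing functions, because $\nabla F_wf=P\nabla f+\frac\varepsilon4\nabla f(w)(\mathbf 1_w-\mathbf 1_{w+1})$ and $\varepsilon\le1$. By the second line, $\psi$ is therefore a nonnegative combination of the functions $p_{\tau-1-t}(\cdot-w_t)$. All these distributions have first absolute moment at most $2\sqrt\tau$. ∎

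For $m>0$ let $g_m(y)=(\pi m)^{-1/2}e^{-y^2/m}$. (In this section $\pi$ is the usual constant.) Then

$$g_m'(y)=\frac1mH\Big(\frac y{\sqrt m}\Big),\qquad H(z)=-\frac2{\sqrt\pi}\,ze^{-z^2}.$$

The local central limit theorem [17, Theorem 2.1.1] states that $\sup_y|p_m(y)-g_m(y)|\le Am^{-3/2}$ for $m\ge1$. Hence

$$\sup_y|\nabla p_m(y)-g'_m(y)|\le Am^{-3/2}\quad(m\ge1),\qquad\|\nabla p_m\|_\infty\le\frac A{m+1}\quad(m\ge0). \tag{7}$$

The next lemma supplies the trajectory along which a pump will be moved.

**Lemma 9.** *There are $c_1\in(0,1]$ and $N_0\ge4$ with the following property. For $N\ge N_0$ and $S=2^N$, there are real numbers $z_0,\dots,z_{S-1}$ with $|z_s|\le\sqrt S/2$ and*

$$\sum_{0\le r<s<S}\frac1{s-r}H\Big(\frac{z_s-z_r}{\sqrt{s-r}}\Big)\ge c_1SN. \tag{8}$$

**Proof.** Consider the $S$-periodic function

$$Z(s)=\sum_{j=2}^N2^{j/2}\sin(2\pi s/2^j).$$

It satisfies $|Z|\le4\sqrt S$. Its increments are

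$$\Delta_t(r):=Z(r+t)-Z(r)=\sum_{j=2}^N2^{1+j/2}\sin\frac{\pi t}{2^j}\,\cos\frac{2\pi(r+t/2)}{2^j}.$$

Splitting the sum at $2^j\approx t$ gives $|\Delta_t(r)|\le A\sqrt t$.

Let $\langle\cdot\rangle$ denote the average over $0\le r<S$. By periodicity, $\langle\Delta_t\rangle=0$. A product of three of the cosines has average zero unless a signed sum of their frequencies $2^{-j}$ is an integer. The frequencies are at most $1/4$, so that sum must be zero. The indices are then $j,j,j-1$ in one of three orders, and the average is $1/4$. Therefore

$$\langle\Delta_t^3\rangle=3\sqrt2\sum_{j=3}^N2^{3j/2}\,\omega(t/2^j),\qquad\omega(u)=\sin^2(\pi u)\sin(2\pi u).$$

The function $\omega$ is $1$-periodic, nonnegative on $[0,1/2]$, and satisfies $\omega(1-u)=-\omega(u)$. In the sum $\sum_{t=1}^St^{-5/2}\omega(t/2^j)$, pair $q2^j+s$ with $(q+1)2^j-s$ for $0<s<2^{j-1}$. The unpaired terms vanish. Every pair is nonnegative because $t^{-5/2}$ decreases. The pairs with $q=0$ and $2^{j-3}\le s\le2^{j-2}$ contribute at least $c2^{-3j/2}$. Thus

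$$\sum_{t=1}^St^{-5/2}\langle\Delta_t^3\rangle\ge cN .$$

We have $H(z)=\frac2{\sqrt\pi}(-z+z^3)+O(|z|^5)$ uniformly on $\mathbb R$. For $\alpha>0$ it follows that

$$\sum_{t=1}^S\frac1t\Big\langle H\Big(\frac{\alpha\Delta_t}{\sqrt t}\Big)\Big\rangle\ge(c\alpha^3-A\alpha^5)N. \tag{9}$$

Fix $\alpha\le1/8$ so that the coefficient of $N$ is positive, and put $z_s=\alpha Z(s)$. The sum in (8) is $S$ times the left side of (9), with the terms $r+t\ge S$ removed. For each $t$ there are $t$ such terms, each at most $A/t$ in absolute value. Their total is at most $AS$, which proves (8) for large $N$. ∎

**Lemma 10.** *There are absolute constants $a_*,\rho\in(0,1]$ with the following property. From a pump of duration $\tau$, multiplicity $M$ and rate $0<a\le a_*$, one can build a pump of duration at most $e^{1/a}\tau$, multiplicity $M$ and rate at least $(1+\rho)a$.*

**Proof.** We choose $\rho\in(0,1]$ and $N\ge N_0$ at the end. The constants $A$ do not depend on them. Put $\bar\tau=\tau+\lfloor\rho\tau\rfloor$, $S=2^N$ and $\gamma_s=\lfloor\sqrt{\bar\tau}\,z_s\rfloor$.

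The new pump consists of $S$ blocks of $\bar\tau$ rounds. Block $s$ runs the old pump translated by $\gamma_s$, followed by fault-free rounds. Its faults lie within distance $\sqrt\tau+\sqrt{S\bar\tau}/2+1\le\sqrt{S\bar\tau}$ of the origin. The old delays remain valid, so the multiplicity is still $M$.

Let $J_s,\phi_s,\psi_s$ be the translates of $J,\phi,\psi$ by $\gamma_s$. Let $f_s$ be the result of applying the first $s$ blocks to $\iota$, and put $v_s=\nabla f_s$ and $m_t=t\bar\tau-\tau$. Lemma 8 gives

$$f_s=\iota+\sum_{r<s}P^{m_{s-r}}J_rv_r,\qquad v_s=1+\sum_{r<s}\nabla P^{m_{s-r}}J_rv_r. \tag{10}$$

In particular, the new output is $D'=\sum_{s<S}\sum_y\phi_s(y)v_s(y)$.

We have $m_1+1\ge\rho\tau$, and $m_t\ge t\bar\tau/2$ for $t\ge2$. By (7),

$$\kappa:=D\sum_{t=1}^S\|\nabla p_{m_t}\|_\infty\le A(aN+a/\rho). \tag{11}$$

Assume $\kappa\le1/2$. Since $\sum_y|J_rv(y)|\le D\|v\|_\infty$, induction in (10) gives $\|v_s-1\|_\infty\le2\kappa$. Replacing each $v_r$ by $1$ in the formula for $v_s$ thus causes an error of at most $2\kappa^2$. Hence

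$$D'\ge SD(1-2\kappa^2)+\sum_{r<s}I_{rs},\qquad I_{rs}=\sum_{x,y}\psi(x)\phi(y)\,\nabla p_{m_{s-r}}(y-x+\gamma_s-\gamma_r).$$

Let $t=s-r\ge2$. We use (7) together with the bounds $|g_m''|\le Am^{-3/2}$ and $|\partial_mg_m'|\le Am^{-2}$. They show that the last factor in $I_{rs}$ differs from $g'_{t\bar\tau}(\sqrt{\bar\tau}(z_s-z_r))$ by at most

$$A\frac{1+|x|+|y|}{(t\bar\tau)^{3/2}}+A\frac{\tau}{(t\bar\tau)^2}.$$

Summing over $x,y$ with (6), we obtain

$$\Big|I_{rs}-\frac{D^2}{t\bar\tau}H\Big(\frac{z_s-z_r}{\sqrt t}\Big)\Big|\le\frac{AD^2}{\rho\tau\,t^{3/2}} .$$

This also holds for $t=1$, by the second bound in (7). The errors are summable in $t$. Lemma 9 and $\bar\tau\le2\tau$ now give

$$\frac{D'}{SD}\ge1+\frac{c_1}2aN-A_1\frac a\rho-A_1\Big(aN+\frac a\rho\Big)^2, \tag{12}$$

where $A_1$ is absolute and at least the constant in (11).

Choose $\eta\in(0,1/3]$ with $3A_1\eta\le1/2$ and $9A_1\eta\le c_1/8$, and put $\rho=c_1\eta/12$. Next choose $a_*$ so small that

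$$a_*\le\eta/N_0,\qquad a_*/\rho\le\eta,\qquad A_1a_*/\rho\le c_1\eta/8.$$

Finally take $N=\lceil\eta/a\rceil$, so that $\eta\le aN\le2\eta$. Then $\kappa\le1/2$, and the right side of (12) is at least $1+c_1\eta/4=1+3\rho\ge(1+\rho)^2$. Since $\bar\tau\le(1+\rho)\tau$, the new rate is at least $(1+\rho)a$. The new duration is at most $2^{N+1}\tau\le e^{1/a}\tau$. ∎

**Proposition 11.** *For every $M\ge2$ there is a pump of rate at least $a_*/2$, multiplicity at least $M$ and duration at most $e^{A/\lambda}M^A$.*

**Proof.** Start with $F_0$ followed by $T-1$ fault-free rounds. This pump has duration $T\le1/\lambda$, rate $\lambda/4$ and multiplicity one.

Whenever the rate is at most $a_*$, apply Lemma 10. Whenever it exceeds $a_*$, *double* the pump by appending $\tau$ fault-free rounds, where $\tau$ is its current duration. Doubling halves the rate. It also doubles the multiplicity, since the delays $o_i$ and $o_i+\tau$ can all be used. Stop immediately after doubling number $\lceil\log_2M\rceil$. The rate then exceeds $a_*/2$.

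Before the first doubling, the duration is multiplied by at most

$$\exp\Big(\frac4\lambda\sum_{j\ge0}(1+\rho)^{-j}\Big)\le e^{A/\lambda}.$$

Afterwards the rate always exceeds $a_*/2$. Between two doublings, Lemma 10 is therefore applied a bounded number of times, and each application multiplies the duration by at most $e^{2/a_*}$. The remaining factor is at most $M^A$. ∎

## 4 Traps and the loss of democracy

We will use random schedules. Each quantity of interest is linear in $\Pi(t)$, so a lower bound on its mean is attained by some deterministic schedule.

Our schedules consist of independent blocks of rounds. If the blocks have mean kernels $\bar K_1,\dots,\bar K_s$ and are run in the order $s,\dots,1$, the mean of $\Pi$ is $\bar K_1\cdots\bar K_s$. We read this product as a Markov chain that uses $\bar K_1$ first. For each fault at a round $t$, the interval $[t,t+T)$ will lie inside its own block. Blocks can therefore be concatenated in any order.

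For $M\ge1$, take a pump of multiplicity at least $4M$ from Proposition 11, and let $\tau\ge4M$ be its duration. Fix $A_2$ so that

$$10(M+2)\tau^2\le\ell_0M^{A_2}\quad\text{for all }M,\qquad\text{where }\ell_0=e^{A_2/\lambda}.$$

For real $L\ge\ell_0$ put

$$M=M(L)=\lfloor(L/\ell_0)^{1/A_2}\rfloor,\qquad h=\lfloor L/(M+2)\rfloor .$$

Then $h\ge10\tau^2\ge M$. It follows that $L(1-3/M)\le Mh\le L$.

Suppose that the integers $|y|<L$ label a path of distinct vertices of degree two, and let $P$ be the lazy simple random walk. A *trap of radius $L$* is the following random block of $\tau$ rounds.

1. Choose $U$ uniformly in $\{0,\dots,h-1\}$.
2. Center copies of the pump at $-(ih+U)$, and their mirror images at $ih+U$, for $1\le i\le M$.
3. Give the copies distinct delays from the pump's list, chosen uniformly at random and independently of $U$.

All faults lie in $(-L,L)$, and they are at least $T$ rounds apart.

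Let $(Y_s)$ be the Markov chain whose transition matrix $\bar K$ is the mean kernel of the trap. Let $\zeta$ be the first $s$ with $|Y_s|>Mh$. Put

$$b=a_*/4,\qquad\mu=b/h,\qquad\theta=\mu^2\tau\le1,\qquad\Psi(y)=\cosh(\mu y).$$

**Lemma 12.** *For $|y|\le Mh$ and $s\ge0$,*

$$\mathbb P_y(\zeta\le s)\le2e^{-bM}\big(\Psi(y)+4s\theta\big),\qquad\mathbb E_y[\Psi(Y_s);\,\zeta>s]\le e^{-s\theta}\Psi(y)+4. \tag{13}$$

**Proof.** Let $\xi$ be one step of the chain from $y$, so that $|\xi|\le\tau$. Only a copy centered within distance $2\tau$ of $y$ can affect this step, and there is at most one such copy. One exists with probability at most $(4\tau+1)/h\le1/(2\tau)$. Otherwise the step has the law $p_\tau$, whose second moment is $\tau/2$. Hence $\mathbb E\xi^2\le\tau$.

Let $\bar\psi\ge0$ be the displacement of the pump averaged over its delays. It is supported in $[-2\tau,2\tau]$ and has sum $D\ge2b\tau$. For $y\le0$,

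$$\mathbb E\xi=\frac1h\sum_{q=h}^{(M+1)h-1}\bar\psi(y+q)\ge0 .$$

If $-Mh\le y\le-2h$, the sum covers the support of $\bar\psi$, so $\mathbb E\xi=D/h\ge2\mu\tau$. The case $y\ge0$ is symmetric.

Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\bar K\Psi(y)\le(1+\theta)\Psi(y)+\mu\sinh(\mu y)\,\mathbb E\xi .$$

The last term is never positive. For $2h\le|y|\le Mh$ it is at most $-2\theta(\Psi(y)-1)$, and for $|y|<2h$ we have $\Psi(y)\le2$. In both cases

$$\bar K\Psi(y)\le(1-\theta)\Psi(y)+4\theta .$$

Iterating gives the second bound in (13). Moreover, $\Psi(Y_{s\wedge\zeta})-4\theta(s\wedge\zeta)$ is a supermartingale, and $\Psi(Y_\zeta)\ge e^{bM}/2$. This gives the first bound. ∎

**Lemma 13.** *Suppose that $M(\ell)\ge64$ and $L\ge\ell$. There is a random elementary schedule with faults in $(-L,L)$ whose mean kernel has the following property. From every $y$ with $|y|\le L(1-4/\sqrt{M(\ell)})$, it ends in $[-\ell,\ell]$ with probability at least $1-A/M(\ell)$.*

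**Proof.** First consider the single radius $L$, with $M=M(L)$. Suppose that $|y|\le L(1-4/\sqrt M)$, so that $|y|\le(M-\sqrt M)h$. Run $s=\lceil M/\theta\rceil$ independent traps. By (13) and Markov's inequality,

$$\mathbb P_y(\zeta\le s)\le2e^{-b\sqrt M}+8(M+1)e^{-bM},\qquad\mathbb P_y\big(|Y_s|>h\sqrt M,\ \zeta>s\big)\le10e^{-b\sqrt M}.$$

So the chain ends within distance $L/\sqrt M$ of the origin with probability at least $1-A/M$.

Apply this successively with the radii $L_j=2^{-j}L$, for as long as $L_j\ge\ell$. A successful stage ends within distance $L_j/8$ of the origin, which is an admissible start for the next stage. The last stage ends in $[-\ell,\ell]$. The failure probabilities are dominated by a geometric series, and $\sum_jA/M(L_j)\le A/M(\ell)$. ∎

**Proof of Theorem 2.** (a) Take $\ell=\ell_0(A_3/\delta^2)^{A_2}$, with $A_3$ a large absolute constant. If $n/2<\ell$, the whole ring is an admissible arc. Otherwise apply Lemma 13 with $L=n/2$. The nominal vector $\pi$ is uniform, so

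$$\mathbb E\,\tilde\pi([-\ell,\ell])\ge1-\frac4{\sqrt{M(\ell)}}-\frac1n-\frac A{M(\ell)}\ge1-\delta .$$

This proves the first claim. With $\delta=1/2$, some agent in the arc has weight at least $e^{-A/\lambda}$. Rotating the schedule moves that weight to any prescribed agent.

(b) Run two traps of radius $L=n/5$ in the same block, centered at $0$ and at $y_1=\lfloor n/2\rfloor$. They are disjoint, and the multiplicity $4M$ provides enough delays for both. Repeat this block independently $s=\lfloor e^{bM}/40\rfloor$ times. By (13), a chain started at either center leaves its trap within $s$ steps with probability at most $10se^{-bM}\le1/4$.

Let $x(0)$ be the indicator of $[-L,L]$. Then $\mathbb E[x_0(s\tau)-x_{y_1}(s\tau)]\ge1/2$. The spread $\max_ix_i-\min_ix_i$ never increases, so for some schedule it is at least $1/2$ up to time $s\tau$. Finally, $n\ge e^{A/\lambda}$ with $A$ large gives $L/\ell_0\ge\sqrt n$, and hence $s\ge\exp(n^c)$. ∎

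**Proof of Theorem 3.** Label part of the path by $-3L,\dots,3L$, where $L$ is an integer with $M(L)\ge A_4\log n$ and $A_4$ is large. Let $g$ be the expected hitting time of $0$ under $P$. Then $Pg=g-1$ away from $0$. The commute time identity bounds $g$ by $\mathrm{vol}$ times the largest effective resistance, so $0\le g\le2n^3$.

On $[0,3L]$, the equation for $g$ and $g(0)=0$ give $g(y)=2y(y_*-y)$ for some $y_*$. Since $g(3L)\ge0$, we have $y_*\ge3L$, so $g$ increases on $[0,L]$. Likewise $g$ decreases on $[-L,0]$. Every fault $\tilde P$ in a trap of radius $L$ discounts the neighbor farther from $0$. Therefore $\tilde Pg\le Pg$.

Run $s=20n^3$ such traps and follow the chain round by round. Until it reaches $0$, the value of $g$ falls by at least one per round in expectation. From any start, it thus reaches $0$ with probability at least $0.9$. At the end of that block it is within distance $\tau$ of $0$, where $\Psi\le2$. By (13) and the choice of $L$, it is then still in $[-L,L]$ after block $s$ with conditional probability at least $0.9$.

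Now apply Lemma 13 with radius $2L$, choosing $\ell\le e^{A/\lambda}$ so that $M(\ell)$ is a large absolute constant. This step also succeeds with probability at least $0.9$. Hence $\mathbb E\,\tilde\pi([-\ell,\ell])\ge1/2$, and the result follows. ∎

## 5 Currents and the robustness of time-reversible chains

We return to a general $P$ satisfying (2). Put

$$\|f\|_p^p=\sum_iC_i|f_i|^p,\qquad e_w=\frac{\mathbf 1_w}{C_w},\qquad|f|_*=\max_{i\ne j}C_{ij}|f_i-f_j|.$$

Thus $|f|_*$ is the largest current through an edge. Both $P$ and $I-P$ are contractions for every $\|\cdot\|_p$, and $\|e_w\|_p\le1$. By (3), every fault satisfies

$$\|(\tilde P-P)f\|_1\le\varepsilon|f|_* . \tag{14}$$

We will show that the currents produced by a unit mass, summed over $t_0$ rounds, are $O(\log t_0)$ on every network. We use two classical inequalities. Bonami's inequality [3] states that for real $u,v$ and $1\le p\le2$,

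$$\big(|u|^2+(p-1)|v|^2\big)^{p/2}\le\tfrac12\big(|u+v|^p+|u-v|^p\big). \tag{15}$$

It extends to complex $u,v$. Indeed, for fixed moduli, concavity of $s\mapsto s^{p/2}$ makes the right side smallest when $u\bar v$ is real. Carleman's inequality [5] states that every complex polynomial $G(z)=\sum_ka_kz^k$ satisfies

$$\Big(\sum_k\frac{|a_k|^2}{k+1}\Big)^{1/2}\le\frac1{2\pi}\int_0^{2\pi}|G(e^{i\vartheta})|\,d\vartheta. \tag{16}$$

**Lemma 14.** *For $1<p\le2$, $t\ge1$ and $f\in\mathbb R^V$,*

$$\frac{p-1}2\,t^2\,\|(I-P)P^{t-1}f\|_p^2\le\|f\|_p^2-\|P^tf\|_p^2 .$$

**Proof.** The matrix $Q=2P-I$ is stochastic, and $C_iQ_{ij}$ is symmetric. For complex $z$, put $P_z=P+z\sqrt{p-1}\,(I-P)$. For complex $f$, write $u_{ij}=(f_i+f_j)/2$ and $v_{ij}=(f_i-f_j)/2$. Then

$$(P_zf)_i=\sum_jQ_{ij}\big(u_{ij}+z\sqrt{p-1}\,v_{ij}\big).$$

Let $|z|=1$. Apply Jensen's inequality, symmetrize in $i,j$, and then use $p\le2$ and (15):

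$$\begin{aligned}\|P_zf\|_p^p&\le\sum_{i,j}C_iQ_{ij}\,\frac12\sum_\pm\big|u_{ij}\pm z\sqrt{p-1}\,v_{ij}\big|^p\\&\le\sum_{i,j}C_iQ_{ij}\big(|u_{ij}|^2+(p-1)|v_{ij}|^2\big)^{p/2}\le\|f\|_p^p .\end{aligned}$$

Hence $\|P_z^tf\|_p\le\|f\|_p$ on the unit circle.

The first two coefficients of the polynomial $z\mapsto P_z^tf$ are $X=P^tf$ and $Y=t\sqrt{p-1}\,(I-P)P^{t-1}f$. Apply (16) and Hölder's inequality to each coordinate, and sum. This gives

$$\sum_iC_i\big(X_i^2+Y_i^2/2\big)^{p/2}\le\|f\|_p^p .$$

The reverse Minkowski inequality with exponent $p/2\le1$ yields $\|X\|_p^2+\frac12\|Y\|_p^2\le\|f\|_p^2$. ∎

**Lemma 15.** *Let $t_0\ge\max\{2,B\}$ be an integer. For each $w$ there is a nonincreasing sequence $\beta_m(w)\ge|P^me_w|_*$ with $\sum_{m<t_0}\beta_m(w)\le17\log_2t_0$.*

**Proof.** Take $p=1+1/\log_2t_0$ and put $b_m=\|(I-P)P^me_w\|_p$. This sequence is nonincreasing, and $b_0\le1$. Apply Lemma 14 with $t=2^j$ and $f=P^te_w$. The right sides telescope, so

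$$\sum_{j\ge0}4^j\,b_{2^{j+1}-1}^2\le2\log_2t_0 .$$

Grouping into dyadic blocks and using the Cauchy–Schwarz inequality,

$$\sum_{m<t_0}b_m\le1+\sum_{j\ge0:\,2^{j+1}\le t_0}2^{j+1}b_{2^{j+1}-1}\le1+2\sqrt2\log_2t_0\le4\log_2t_0 .$$

Let $u=P^me_w$, and consider an edge with $u_i>u_j$. If $u_i<t_0^{-2}$, its current is at most $Bt_0^{-2}\le1/t_0$. Otherwise let $\Omega=\{y:u_y\ge u_i\}$. Since $\|u\|_1=1$, we have $\sum_{y\in\Omega}C_y\le t_0^2$. All currents out of $\Omega$ are nonnegative, so Hölder's inequality gives

$$C_{ij}(u_i-u_j)\le\sum_{y\in\Omega,\,y'\notin\Omega}C_{yy'}(u_y-u_{y'})=\sum_{y\in\Omega}C_y((I-P)u)_y\le t_0^{2(1-1/p)}b_m\le4b_m .$$

We may therefore take $\beta_m(w)=4b_m+1/t_0$. ∎

The next estimate is standard. We include a proof to fix the constant.

**Lemma 16.** *For all $w$ and $m\ge0$, $\ \|P^me_w-1/\mathrm{vol}\|_\infty\le2/\sqrt{m+1}$.*

**Proof.** The eigenvalues of $P$ lie in $[0,1]$. The symmetric kernel $(P^me_w)_y-1/\mathrm{vol}$ is thus positive semidefinite, and its largest absolute value $U$ is attained at a diagonal entry $(w,w)$. Assume $U>0$ and put $u=P^me_w$. The spectral theorem and the bound $(1-s)s^m\le1/(m+1)$ on $[0,1]$ give $\mathcal E(u)\le U/(m+1)$.

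Take a shortest path from $w$ to the nonempty set $\{u\le1/\mathrm{vol}+U/2\}$, and let $l$ be its length. Its first $l$ vertices have $C_iu_i>U$, so $l\le1/U$. The Cauchy–Schwarz inequality along the path gives $U^2/4\le l\,\mathcal E(u)\le1/(m+1)$. ∎

**Proposition 17.** *Let $t_0\ge1$. Suppose that for each $w$ there is a nonincreasing sequence $\beta_m(w)\ge|P^me_w|_*$ with $\sum_{m<t_0}\beta_m(w)\le\Gamma$. If $\lambda\Gamma\le1/10$, then (4) holds.*

**Proof.** Take $x(0)=e_i$, so that $C_ix_j(t)=\Pi(t)_{ji}$. Put $s(t)=(P(t)-P)x(t)$ and $\Sigma=\sum_{t<t_0}\|s(t)\|_1$. Then

$$x(t)=P^te_i+\sum_{r<t}\sum_wC_ws_w(r)\,P^{t-1-r}e_w. \tag{17}$$

We sum $|x(t)|_*$ over the faulty rounds $t<t_0$. The $j$-th fault after a faulty round $r$ has $t-1-r\ge jT-1$. By monotonicity,

$$\sum_{j\ge1:\,jT\le t_0}\beta_{jT-1}(w)\le\Gamma/T .$$

The double sum in (17) therefore contributes at most $\Sigma\Gamma/T$. The term $P^te_i$ contributes at most $1/2$ at the first fault, because it is nonnegative of unit mass and $C_{yy'}\le C_y/2$ for $y\ne y'$. It contributes at most $\Gamma/T$ at all later faults together. By (14),

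$$\Sigma\le\frac12+\lambda\Gamma(1+\Sigma),\qquad\text{and hence}\qquad\Sigma\le\frac23 .$$

The mass $m(t)=\sum_jC_jx_j(t)$ thus satisfies $|m(t)-1|\le2/3$ for $t\le t_0$. By (17) and Lemma 16,

$$\sum_{t<t_0}\Big\|x(t)-\frac{m(t)}{\mathrm{vol}}\Big\|_\infty\le(1+\Sigma)\,4\sqrt{t_0}\le7\sqrt{t_0}.$$

At some time $t<t_0$, all entries of $x(t)$ are therefore within $2/(3\,\mathrm{vol})+7/\sqrt{t_0}$ of $1/\mathrm{vol}$. Stochastic matrices preserve this property. Multiplying by $C_i$ gives (4). ∎

**Proof of Theorem 4.** Lemma 15 and Proposition 17 give (4). For (5), take $t_0=\lfloor2^{1/(170\lambda)}\rfloor\ge\frac122^{1/(170\lambda)}$. If $t_0\ge\max\{2,B\}$, let $t\to\infty$ in (4). Otherwise $t_0\le B$, and the right side of (5) exceeds one. ∎

**Proof of Corollary 5.** Part (a) follows from Theorem 2 and (5), since $\pi_i\le d/n$ and $C_i\le2d$.

For (b), take $t_0=(84\,\mathrm{vol})^2\le An^4$. This is allowed in (4) when $\lambda\le c/\log n$, and it gives $\pi_i/4\le\Pi(t)_{ji}\le2\pi_i$ for $t\ge t_0$. All rows of $\Pi(t_0)$ then dominate $\pi^*/4$, so the spread is multiplied by at most $3/4$. A time shift of a schedule is again a schedule, so the same holds in every interval of $t_0$ rounds. ∎

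## 6 Networks of higher dimension

**Proof of Theorem 6(a).** Index the characters of the torus by frequencies $\xi\in(-\pi,\pi]^d$. The eigenvalues of $P$ are $\hat P(\xi)=1-\frac1d\sum_k\sin^2(\xi_k/2)\in[0,1]$. Fourier inversion gives

$$|P^me_w|_*\le\beta_m:=\frac1n\sum_{\xi\ne0}|\xi|\,\hat P(\xi)^m,\qquad\sum_{m\ge0}\beta_m\le\frac{Ad}n\sum_{\xi\ne0}\frac1{|\xi|}.$$

For $d\ge2$, the last expression is bounded by a constant $\Gamma_d$ independent of $L$. Put $\lambda_d=1/(10\Gamma_d)$, apply Proposition 17, and let $t_0\to\infty$. ∎

**Proof of Theorem 6(b).** The constants in this proof depend on $k,\beta,\bar C,R$. Let $u>0$ and $f=\log u$. With $Q=2P-I$, we have $(Pu)_i=\sum_jQ_{ij}(u_i+u_j)/2$. Concavity of the logarithm and the assumptions on $P(t)$ give

$$\sum_iC_i\log(P(t)u)_i\ge\sum_iC_if_i+\sum_{i\ne j}2C_{ij}\log\cosh\frac{f_i-f_j}2-k\bar C\log\frac1\beta .$$

Suppose that the middle sum is at most $1+k\bar C\log(1/\beta)$. Then all edge differences of $f$ are bounded, so $\mathcal E(f)$ is bounded. The resistance assumption gives $\max f-\min f\le\Lambda$ for a constant $\Lambda$. Consequently, whenever $\max f-\min f>\Lambda$, one round increases $\sum_iC_i\log u_i$ by at least one.

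Put $\delta=e^{-\Lambda}/4$, $\Lambda'=\log(1+1/\delta)$ and $\Theta=2(1+k\bar C\Lambda')$. Suppose that at some time

$$0\le x\le q,\qquad\|x\|_1\le mq,\qquad\Theta m\le n .$$

We claim that at some later time the first two conditions hold with $(1-\delta)q$ and $\Theta m$ in place of $q$ and $m$.

The vector $u=1-x/((1+\delta)q)$ follows the same dynamics as $x$. The sum $\sum_iC_i\log u_i$ is never positive, and by concavity it is initially at least $-m\Lambda'$. Within $m\Lambda'$ rounds we therefore reach a time at which $\max u\le e^\Lambda\min u$.

Each round adds at most $k\bar Cq$ to $\|x\|_1$. At that time, then, $\|x\|_1\le\Theta mq/2\le nq/2$, and some agent has $x_i\le q/2$. It follows that $\max u\ge1/2$ and $\min u\ge2\delta$. Hence $x\le(1+\delta)(1-2\delta)q\le(1-\delta)q$, which proves the claim.

Start from $x(0)=\mathbf 1_i$, with $q=1$ and $m=\bar C$. For $n\ge\bar C$, the claim can be applied $j=\lfloor\log(n/\bar C)/\log\Theta\rfloor$ times. This gives $\tilde\pi_i\le(1-\delta)^j\le A'n^{-c'}$. Smaller $n$ are covered by enlarging $A'$. ∎

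## 7 Conclusions and open problems

Democracy can be destroyed by a perturbation that affects one link at a time, even when each of its matrices is harmless on its own. For lazy simple random walks of bounded degree, we have determined the worst possible weight as a function of the fault rate, up to constant factors and a constant in the exponent. The following questions remain open.

(a) Is there a critical constant in the threshold $\lambda\asymp1/\log n$ on the ring? The constants in Theorems 2 and 4 do not match.

(b) Does the two-dimensional torus remain democratic under any bounded number of simultaneous moving faults, if each keeps a fixed fraction of every weight? Theorem 6(a) covers only small rates there, and Theorem 6(b) does not apply.

(c) What is the best exponent $c$ in Theorem 2(b)?
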